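# The Price of Re-Encoding the Past in Neural-Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural-linear agent fits a linear model to features produced by a network, and it recomputes the features of its past interactions whenever the network is retrained. Known guarantees for features with measurement error $\epsilon$ charge a regret per step that is linear in $\epsilon$, but they assume that a feature never changes once observed. We show that re-encoding changes this exponent. Consider $K$ arms, adversarial contexts in dimension $d$, bounded rewards, and worst-case re-encodings that are uniformly $\epsilon$-accurate. Among agents that see rewards only through least-squares statistics, the long-run minimax regret per step is, up to absolute constants,
$$\min\{1,\ (\epsilon\kappa)^{1/3},\ \sqrt{\epsilon}\,(d\kappa)^{1/4}\},\qquad \kappa=\min\{d,K\}.$$
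For $K\ge3$, we also determine, up to logarithms, the error term of linear posterior sampling with the best deterministic tuning when the feature map is selected from $2^p$ candidates. For frozen features, such tuning improves the error term of Ramesh et al. (2022) by a factor $\sqrt d$ and no more. With their tuning and fixed $d$, features refitted by least squares can cause linear regret over $T$ steps even when $\epsilon=\log^2(T)/T$.

## 1 Introduction

In a contextual bandit problem, an agent repeatedly inspects a set of arms, chooses one, and receives a reward. When no linear description of the rewards is available, a popular strategy is to learn one. A network is trained on the past interactions, and Bayesian linear regression on its last hidden layer drives exploration (Riquelme et al., 2018).

Ramesh et al. (2022) extended this strategy to non-stationary problems by using a recurrent network. To explain its performance, they analyzed linear posterior sampling with features that lie within distance $\epsilon$ of ideal contexts. With $H=\min\{d,\log K\}$, their regret bound is
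$$\widetilde O\big(d\sqrt{HT}+\epsilon\, d\sqrt H\,T\big).\tag{1}$$
They left open whether this bound can be lowered substantially.

Related guarantees are also linear in $\epsilon$. For misspecified linear bandits, the error term can be reduced to $\epsilon\sqrt d\,T$ (Lattimore et al., 2020; Zanette et al., 2020; Foster et al., 2020) or to $\epsilon\sqrt K\,T$ (Foster and Rakhlin, 2020). Lattimore et al. also give a nearly matching lower bound when arms are numerous. Yun et al. (2017) and Guo et al. (2023) study random errors in the contexts. In all of these models, the error in a feature is settled before its reward is drawn.

The implemented neural-linear algorithm does not have this property. After training, it recomputes the posterior from the entire dataset using the new network. The feature of an old interaction may therefore depend on the reward of that same interaction. For example, a recommender may slightly shift the representation of every impression that happened to receive a click. Over $T$ steps, such shifts can add up to a spurious feature–reward correlation of size $\epsilon T$, whereas errors independent of the noise contribute only $\epsilon\sqrt T$.

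We determine the price of this effect. The table shows the worst-case regret per step due to measurement error, ignoring logarithms and the trivial cap at one.

| Agent | Frozen features | Unrestricted re-encoding |
|---|---|---|
| Posterior sampling, tuned as in (1) | at most $\epsilon d\sqrt H$ (known) | constant at $\epsilon=\log^2(T)/T$, for fixed $d$ |
| Posterior sampling, best deterministic tuning, $K\ge3$ | $\epsilon\sqrt{dH}$ | $\sqrt{\epsilon dH}$ |
| Best least-squares agent | at most $\epsilon\sqrt\kappa$ (known) | $\min\{(\epsilon\kappa)^{1/3},\sqrt\epsilon(d\kappa)^{1/4}\}$ |

Bound (1) gives regret $\widetilde O(\sqrt T)$ once $\epsilon\le T^{-1/2}$. Under worst-case re-encoding, that accuracy leaves every least-squares agent with regret $\Omega(T^{3/4})$, and regret $O(\sqrt T)$ requires $\epsilon=O(1/T)$.

Several ingredients have precedents. Ober et al. (2021) showed that learned features can make a Bayesian last layer overfit. Shariff and Sheffet (2018) handled perturbed least-squares statistics in private bandits by enlarging the regularizer, which in our setting yields an error term $\widetilde O(\sqrt{\epsilon d}\,T)$. Hiding the best arm through a coupling is familiar from bandits with corrupted rewards (Lykouris et al., 2018), although we alter no rewards. Hamidi and Bayati (2020) and Jaiswal et al. (2026) proved lower bounds concerning variance inflation with exact features. To our knowledge, no earlier regret lower bound addresses re-encoding.

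Section 2 defines the model and the agents. Section 3 states and proves the results, using lemmas from the Appendix. Section 4 discusses their scope.

## 2 Methodology

### 2.1 Preliminaries

Let $d,K,T\ge2$ and $\epsilon\in(0,1]$. We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $c,C$ for positive absolute constants. The notation $\widetilde O$ hides powers of $\log T$. We set
$$\kappa=\min\{d,K\},\qquad H=\min\{d,\log K\},\qquad \Psi=\min\{1,(\epsilon\kappa)^{1/3},\sqrt\epsilon\,(d\kappa)^{1/4}\}.$$

The unknown parameter $w$, all contexts, and all features lie in the unit ball of $\mathbb R^d$. Step $t$ proceeds as follows.

1. The environment chooses hidden true contexts $x^*_{t,1},\dots,x^*_{t,K}$. We write $z_i=x^*_{i,A_i}$ for the true context of the arm chosen at step $i$.
2. An *encoder* outputs a feature $x_{t,k}$ for each arm and a feature $x_i^{(t)}$ for each past step $i<t$, such that
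$$\|x_{t,k}-x^*_{t,k}\|\le\epsilon,\qquad \|x^{(t)}_i-z_i\|\le\epsilon .$$
3. The agent chooses an arm $A_t$. The reward is $R_t=w\cdot z_t+\eta_t\in[-1,1]$, where $\eta_t$ has mean zero given everything so far.

The environment and the encoder may know $w$, randomize, and depend on the past. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_k w\cdot x^*_{t,k}-w\cdot z_t\Big).$$

An encoder has *capacity* $p\in\{0,1,2,\dots\}$ if it works with at most $2^p$ feature maps fixed in advance. Each map assigns to every arm at step $i$ an $\epsilon$-accurate feature that is determined before $A_i$ is chosen. At each step, the encoder selects one map and applies it to both the past and the present. A network stored in $p$ bits is an example, provided that its admissible settings are $\epsilon$-accurate.

Capacity zero means that features are *frozen*, as assumed in (1). We write $p=\infty$ for an unrestricted encoder and set $\bar p=\min\{p,T\}$.

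### 2.2 Linear posterior sampling with re-encoded features

The least-squares statistics and the ridge estimate at step $t$ are
$$G_t=\sum_{i<t}x_i^{(t)}x_i^{(t)\top},\qquad b_t=\sum_{i<t}R_i\,x_i^{(t)},\qquad B_t=\lambda I+G_t,\qquad \hat w_t=B_t^{-1}b_t .$$
Linear posterior sampling draws $\tilde w_t\sim\mathcal N(\hat w_t,\nu_t^2B_t^{-1})$ and chooses an arm that maximizes $\tilde w_t\cdot x_{t,k}$.

A *tuning* consists of $\lambda\in[1,T]$ and a deterministic sequence $\nu_t\ge0$. Both may depend on $d,K,T,\epsilon$ and $p$. For unit noise level and failure probability $1/T$, the tuning behind (1) is
$$\lambda=1,\qquad \nu_t=3\sqrt{d\log(tT)}+\epsilon\sqrt{td\log(1+t/d)}.\tag{2}$$

### 2.3 Least-squares agents

At step $t$, a *least-squares agent* observes the current features and the statistics $G_t$, $b_t$, and $\sum_{i<t}R_i^2$. It may remember all of its observations and actions, and its computation is unrestricted.

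These statistics determine the Gaussian likelihood. The class therefore contains every Bayesian last layer with a homoscedastic Gaussian likelihood, under any prior on the weights and noise variance, combined with any action rule. In particular, it contains LinUCB, Boltzmann exploration around $\hat w_t$, and posterior sampling tuned adaptively from these observations.

Some restriction on the agent is necessary. An agent that stores each raw reward with the feature first shown for it simply faces the frozen problem.

### 2.4 An optimistic barrier agent

Let
$$\rho^2=d\log(1+T)+2\log T,\qquad \lambda=\rho^2+\Psi^2T/\kappa,\qquad \gamma=\sqrt{\kappa T/\lambda}.$$
Our agent computes the indices
$$U_{t,k}=\hat w_t\cdot x_{t,k}+5\epsilon T\,\|B_t^{-1}x_{t,k}\|$$
and draws $A_t$ from a distribution $\pi$ that maximizes
$$\sum_k\pi_kU_{t,k}+\frac1\gamma\log\det\Big(\sum_k\pi_k\,x_{t,k}x_{t,k}^\top\Big).\tag{3}$$
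The determinant is taken on the span of the current features. This is a least-squares agent that needs no memory of earlier statistics.

The log-determinant barrier is due to Foster et al. (2020). We add a bonus that involves $B_t^{-1}$ in place of the usual $B_t^{-1/2}$. The bonus pays for the re-encoding error, whose direction may change at every step. The barrier pays for the regularization bias, which comes from one fixed vector. Separating these two costs produces the factor $(d\kappa)^{1/4}$.

## 3 Theoretical analysis

### 3.1 Preliminaries

Our upper bounds compare the agent with ridge regression on the true contexts. Define
$$V_t=\lambda I+\sum_{i<t}z_iz_i^\top,\qquad \bar w_t=V_t^{-1}\sum_{i<t}R_iz_i,\qquad \xi_t=\sum_{i<t}\eta_iz_i,\qquad \delta_t=w-\bar w_t .$$
The event $E_t=\{\|\xi_t\|_{V_t^{-1}}\le\rho\}$ is determined before step $t$. It has probability at least $1-1/T$ by Fact A in the Appendix.

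### 3.2 A lower bound for every least-squares agent

**Theorem 1 (Regret forced by re-encoding).** *Let $T\ge d$. For every least-squares agent, there are a parameter $w$, a fixed sequence of true contexts, rewards in $\{-1,1\}$, and an unrestricted encoder such that*
$$\mathrm{Reg}\ge \Psi T/500 .$$
*This encoder always reports the current contexts exactly.*

*Proof outline.* The first half of the interaction produces pure noise. The second half contains $m$ independent bandit problems. While one problem is active, the encoder correlates the early features with their rewards in order to cancel the evidence for the best arm in $b_t$. It does so without changing $G_t$, so the agent learns nothing about that arm. The early features are then reused for the next problem.

*Proof.* Replace $\epsilon$ by $\min\{\epsilon,1/\kappa\}/8$, which divides $\Psi$ by at most $\sqrt8$. Now $\epsilon\le1/16$ and $\epsilon\kappa\le1$. Set
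$$m=\big\lfloor\min\{d/\kappa,(\epsilon\kappa)^{-2/3}\}\big\rfloor,\qquad \Delta^2=\frac{\epsilon\kappa\sqrt m}{32},\qquad a=\Delta\sqrt m .$$
Then $m\ge1$, $\Delta\ge\Psi/7$, and $\epsilon^2\le\epsilon/16\le a^2\le1/32$.

*The environment.* Let $n=\lceil T/2\rceil$ and $h=\lfloor (T-n)/m\rfloor$, so that $T/6\le mh\le n$. In the first $n$ steps, all contexts are zero and the rewards are fair signs. These steps are followed by $m$ episodes of length $h$. Any remaining steps have zero contexts.

Choose orthonormal vectors $e_{j,k}$ for $j\le m$ and $k\le\kappa$. In episode $j$, arm $k\le\kappa$ has context $ae_{j,k}$, and any further arms have context zero. Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,\kappa\}$, and let $w=m^{-1/2}\sum_je_{j,J_j}$. In episode $j$, arm $J_j$ has mean $\Delta$ and every other arm has mean zero.

Fix an episode $j$, and write $J=J_j$ and $e=e_{j,J}$. For each of its steps, draw an independent pair $(R^0_t,F_t)$ equal to $(1,0)$, $(-1,1)$, or $(-1,0)$ with probabilities $1/2$, $\Delta/2$, and $(1-\Delta)/2$. Realize the reward as
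$$R_t=R_t^0+2F_t\mathbf 1\{A_t=J\}.$$
This reward has the required mean, and $R^0_t$ is a fair sign. The encoder needs no side information to obtain $F_t$, because it can sample it from its conditional distribution given $A_t$ and $R_t$.

*The encoder.* At a given step, let $N$ be the number of earlier pulls of $J$ in this episode. Let $Y$ and $D$ be the sums of $R_t$ and $F_t$ over these pulls. If $N\ge1$ and $16aD\le\epsilon n$, Lemma 1 provides $\alpha\in[0,\epsilon]$ and $a'\in[a-\epsilon,a]$ with
$$n\alpha^2+Na'^2=Na^2,\qquad a'Y-n\alpha=a(Y-2D).\tag{4}$$
The encoder reports $-\alpha R_i\,e$ for each step $i\le n$ and $a'e$ for each of the $N$ pulls. It reports all other features exactly. If either condition fails, it reports every feature exactly.

By (4), whenever $16aD\le\epsilon n$, the statistics $(G_t,b_t)$ equal those that exact features would produce if the rewards of this episode had been $R^0_t$. Moreover, $\sum_{i<t}R_i^2=t-1$ always holds.

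*The regret.* Define a null run by continuing the agent from the start of the episode with the same internal randomness, always supplying the statistics built from exact features and the rewards $R^0_t$. Its actions $A^0_t$ are independent of $J$, since nothing before the episode depends on $J$. Summing over the episode, let
$$N^0=\sum_t\mathbf 1\{A^0_t=J\},\qquad D^0=\sum_tF_t\mathbf 1\{A^0_t=J\}.$$
Then $\mathbb EN^0\le h/\kappa$. Since $F_t$ is independent of $(A_t^0,J)$, we also have $\mathbb ED^0\le\Delta h/(2\kappa)$. Markov's inequality gives
$$P(16aD^0>\epsilon n)\le\frac{8a\Delta h}{\epsilon\kappa n}\le\frac{8\Delta^2}{\epsilon\kappa\sqrt m}=\frac14 .$$

Outside this event, induction over the steps shows that the real and null runs choose the same arms. The agent therefore pulls $J$ at most $h/\kappa+h/4\le3h/4$ times in expectation. Over all episodes, its regret is at least $\Delta mh/4\ge\Psi T/168$. Some value of $(J_1,\dots,J_m)$ attains this average, and $168\sqrt8<500$. ∎

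For $d\ge3$, the encoder can also be made to have zero training error, at the cost of a smaller constant. Apply the construction in dimension $d-1$ with tolerance $\epsilon/2$, and append the coordinate $\epsilon R_i/2$ to each past feature. A linear output layer then fits every past reward exactly. The new entries of $G_t$ and $b_t$ are functions of $t$ and the old $b_t$, so they reveal nothing.

### 3.3 Regret of the optimistic barrier agent

**Theorem 2 (Matching upper bound).** *For every environment and every encoder, the agent of Section 2.4, which knows $\epsilon$ and $T$, satisfies*
$$\mathrm{Reg}\le65\,\Psi T+10\rho\sqrt{\kappa T}+2 .$$

*Proof outline.* The indices dominate the predictions of the unobserved estimate $\bar w_t$. The barrier converts the squared errors of that estimate into regret (Lemma 3). The bonuses are controlled by the decrease of $\operatorname{tr}V_t^{-1}$ (Lemma 2).

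*Proof.* The claim is trivial if $\Psi=1$. Otherwise $\epsilon\kappa<1$ and $\Psi\ge\sqrt{\epsilon\kappa}$, so $\lambda\ge\epsilon T$ and $\epsilon\le\Psi$.

Suppose that $E_t$ holds. Since $\delta_t=\lambda V_t^{-1}w-V_t^{-1}\xi_t$ and $\lambda\ge\rho^2$, both $\delta_t$ and $\bar w_t$ have norm at most $2$. Accuracy of the features gives
$$\|B_t-V_t\|_{\rm op}\le2\epsilon T,\qquad \|b_t-V_t\bar w_t\|\le\epsilon T .$$
Hence $\|B_t(\hat w_t-\bar w_t)\|\le5\epsilon T$. The identity $B_t^{-1}=V_t^{-1}+B_t^{-1}(V_t-B_t)V_t^{-1}$ also gives $\|B_t^{-1}x\|\le3\|V_t^{-1}x\|$ for all $x$. Consequently,
$$0\le U_{t,k}-\bar w_t\cdot x_{t,k}\le10\epsilon T\|B_t^{-1}x_{t,k}\|\le30\epsilon T\|V_t^{-1}x^*_{t,k}\|+10\epsilon .$$

Apply Lemma 3 and use $(\delta_t\cdot x_{t,k})^2\le2(\delta_t\cdot x^*_{t,k})^2+8\epsilon^2$. Passing from features to true contexts costs at most $2\epsilon$ per step. The steps where $E_t$ fails cost at most $2$ in total expectation. Thus
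$$\mathrm{Reg}\le2+12\epsilon T+\frac{2\kappa T}\gamma+\gamma\Big(\mathbb E\sum_t(\delta_t\cdot z_t)^2+4\epsilon^2T\Big)+30\epsilon T\,\mathbb E\sum_t\|V_t^{-1}z_t\|.$$

By Lemma 2, the expression in parentheses is at most $8\lambda$. The two terms involving $\gamma$ therefore sum to at most $10\sqrt{\kappa T\lambda}\le10\Psi T+10\rho\sqrt{\kappa T}$. The same lemma gives
$$\sum_t\|V_t^{-1}z_t\|\le\min\Big\{\frac{\sqrt{2d\kappa}}\Psi,\frac\kappa{\Psi^2}\Big\}\le\frac{\sqrt2\,\Psi}\epsilon ,$$
because either $\Psi^2=\epsilon\sqrt{d\kappa}$ or $\Psi^3=\epsilon\kappa$. Finally, $12+10+30\sqrt2<65$. ∎

Theorems 1 and 2 show that the long-run minimax regret per step of least-squares agents is $\Theta(\Psi)$. With two arms, it grows as $\sqrt\epsilon\,d^{1/4}$ until $d$ reaches order $\epsilon^{-2/3}$, and then remains of order $\epsilon^{1/3}$.

### 3.4 Regret of linear posterior sampling

The encoder of Theorem 1 acts against the agent. For posterior sampling, minimizing the training error is already enough to cause harm. Define
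$$\beta_1=\sqrt{\lambda+\epsilon^2T},\qquad \beta_2=\epsilon\sqrt{\bar pT}/\beta_1,\qquad \beta=\beta_1+\beta_2 .$$

**Theorem 3 (Posterior sampling with an encoder of capacity $p$).** *Let $K\ge3$ and $T\ge16$.*

*(i) For every tuning, there are an environment and an encoder of capacity $p$ such that*
$$\mathrm{Reg}\ge\frac{c}{\sqrt{\log T}}\min\big\{T,\ \beta\sqrt{dHT}\big\}.$$
*This encoder is either frozen or selects its feature map by minimizing the squared training error.*

*(ii) If $\lambda\ge\epsilon^2T$, the choice $\nu_t=C(\beta+\rho)$ guarantees, for every environment and every encoder of capacity $p$,*
$$\mathrm{Reg}=\widetilde O\big(d\sqrt{HT}+\beta\sqrt{dHT}\big).$$

*Proof outline.* If $\nu_t$ is often much smaller than $\beta$, the agent can be convinced never to try the best arm (Lemmas 6 and 7). Otherwise it wastes many pulls on worthless arms (Lemma 5). For the upper bound, we show that $C(\beta+\rho)$ is a valid confidence radius.

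*Proof.* (i) Let $n=\lfloor T/4\rfloor$ and $\nu_0=\max\{\beta_1,\beta_2\}/(80\sqrt{\log T})$. Suppose that $\nu_t\le\nu_0$ on at least $n$ steps after step $2n$. Then Lemma 6 (if $\beta_1\ge\beta_2$) or Lemma 7 (otherwise) gives regret at least $cT$.

In the remaining case, $\nu_t>\nu_0$ on at least $n$ steps, and Lemma 5 applies. Since $\max\{\beta_1,\beta_2\}$ is at least both $\sqrt\lambda$ and $\beta/2$, and $H\ge1$,
$$\frac{\nu_0\sqrt H}{\sqrt{\lambda+T/d}}\ge\frac c{\sqrt{\log T}}\min\big\{1,\beta\sqrt{dH/T}\big\},$$
which proves the claim.

(ii) Let $X$ and $Z$ have rows $x_i^{(t)}$ and $z_i$ for $i<t$, and let $\eta=(\eta_i)_{i<t}$. Since $\|X-Z\|_{\rm op}\le\epsilon\sqrt T\le\sqrt\lambda$, the norms defined by $B_t$ and $V_t$ agree within a factor of two. So do their dual norms. We have
$$B_t(\hat w_t-w)=\xi_t+(X-Z)^\top\eta+X^\top(Z-X)w-\lambda w .$$
We bound the four terms in the norm $\|\cdot\|_{B_t^{-1}}$.

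On $E_t$, the first is at most $2\rho$. The fourth is at most $\sqrt\lambda$. The third is at most $\epsilon\sqrt T$ because $XB_t^{-1}X^\top\preceq I$, as in Zanette et al. (2020).

For the second, $\|(X-Z)^\top\eta\|\le2\epsilon T$ always holds. For each fixed feature map, this vector is also a martingale in $t$ with increments of norm at most $2\epsilon$. Combining the deterministic bound with Fact B and a union bound over the maps gives
$$\|(X-Z)^\top\eta\|\le C\epsilon\sqrt{T(\bar p+\log T)}$$
with probability at least $1-1/T$. After division by $\sqrt\lambda$, this is $O(\beta+\rho)$.

Thus $\|\hat w_t-w\|_{B_t}\le\nu_t$ with probability at least $1-2/T$, for a suitable constant in $\nu_t$. Lemma 4 yields
$$\mathrm{Reg}\le5+2\epsilon T+C(\beta+\rho)\sqrt{H+\log T}\;\mathbb E\sum_t\|x_{t,A_t}\|_{B_t^{-1}} .$$
Each summand is at most $2\|z_t\|_{V_t^{-1}}+T^{-1/2}$, so the sum is $O(\rho\sqrt T)$ by Lemma 2. Since $\epsilon T\le\beta\sqrt T$, the result follows. ∎

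**Corollary 1 (Best tuning).** *Let $K\ge3$, $T\ge16$, and $\bar\epsilon=\epsilon+\sqrt\epsilon\,(\bar p/T)^{1/4}$. The worst-case regret of the best tuning lies between*
$$\frac{cT}{\sqrt{\log T}}\min\{1,\bar\epsilon\sqrt{dH}\}\qquad\text{and}\qquad\widetilde O\big(d\sqrt{HT}+\bar\epsilon\sqrt{dH}\,T\big).$$

*Proof.* Every $\lambda$ gives $\beta\ge\max\{\epsilon\sqrt T,2\sqrt{\beta_1\beta_2}\}\ge\bar\epsilon\sqrt T/2$. The choice $\lambda=\max\{1,\epsilon^2T,\epsilon\sqrt{\bar pT}\}$ gives $\beta\le3\sqrt\lambda\le3(1+\bar\epsilon\sqrt T)$. ∎

For frozen features, $\bar\epsilon=\epsilon$. Up to logarithms and the trivial cap, tuning can therefore improve the error term of (1) by exactly $\sqrt d$. Re-encoding begins to matter at capacity $p\approx\epsilon^2T$, and it reaches its full price $\bar\epsilon\approx\sqrt\epsilon$ at $p\approx T$.

**Corollary 2 (The tuning behind (1)).** *Let $T\ge16$, $\epsilon\le T^{-1/2}$, and $\epsilon^2\bar pT\ge Cd\log^2T$. For some environment and some encoder of capacity $p$ that minimizes the squared training error, tuning (2) has $\mathrm{Reg}\ge T/1000$.*

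*Proof.* Here $\nu_t\le6\sqrt{d\log T}$ and $\beta_2\ge\epsilon\sqrt{\bar pT/2}$. For large enough $C$, Lemma 7 applies. ∎

For fixed $d$ and large $T$, this covers $\epsilon=\log^2(T)/T$ with $p=T$. It also covers $\epsilon=T^{-1/2}$ with only $\lceil\log^3T\rceil$ binary weights. In both cases, (1) is $\widetilde O(\sqrt T)$. This does not contradict the theorem of Ramesh et al., which concerns frozen features, but it shows that the theorem cannot be extended to retrained features on the basis of accuracy alone.

## 4 Conclusion

When past features are recomputed after their rewards have been seen, measurement error $\epsilon$ can cost order $\sqrt\epsilon$ per step, and more in high dimension. We found the long-run price up to constants for least-squares agents, and the error term up to logarithms for deterministically tuned posterior sampling.

These are worst-case results. The encoder of Theorem 1 knows $w$ and re-encodes at every step. The trained encoder of Theorem 3 needs neither property, but it minimizes the loss exactly over a finite family. We make no claim about gradient descent on a particular recurrent architecture. The minimax regret of least-squares agents against encoders of limited capacity remains open.

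## Appendix A: Supporting lemmas

We use two published concentration inequalities.

**Fact A (Abbasi-Yadkori et al., 2011, Theorem 1).** Suppose that each $z_t$ is determined before $\eta_t$, and that $\eta_t$ is conditionally $1$-sub-Gaussian. With probability at least $1-1/T$, for all $t$,
$$\|\xi_t\|^2_{V_t^{-1}}\le2\log T+\log\det(V_t/\lambda).$$
Our noise qualifies because $R_t\in[-1,1]$. For $\lambda\ge1$ and $t\le T+1$, the log-determinant is at most $d\log(1+T)$.

**Fact B (Pinelis, 1994, Theorem 3.5).** A martingale $M_t$ in $\mathbb R^d$ with $M_0=0$ and increments of Euclidean norm at most $L$ satisfies
$$P\Big(\max_{t\le T}\|M_t\|\ge r\Big)\le2e^{-r^2/(2TL^2)}.$$

### A.1 Re-encoding with a fixed Gram matrix

**Lemma 1.** *Let $n,N\ge1$, $|Y|\le N$, $0\le D\le N$, $a\ge\epsilon$, and $16aD\le\epsilon n$. Then (4) has a solution with $0\le\alpha\le\epsilon$ and $0\le a-a'\le\epsilon$.*

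*Proof.* Put $a'=a\cos\phi$ and $\alpha=a\sqrt{N/n}\,\sin\phi$, which solves the first equation. The second becomes $f(\phi)=Y-2D$, where $f(\phi)=Y\cos\phi-\sqrt{Nn}\sin\phi$.

Since $D\le n/16$ and $D\le N$, there is $\phi_0\in[0,\pi/2]$ with $\sin\phi_0=4D/\sqrt{Nn}$. We have $f(0)=Y$. Using $1-\cos\phi_0\le\sin^2\phi_0$,
$$f(\phi_0)\le Y+16D^2/n-4D\le Y-2D .$$
A solution $\phi\in[0,\phi_0]$ therefore exists. It satisfies $\alpha\le4aD/n\le\epsilon$ and $a-a'\le16aD^2/(Nn)\le\epsilon$. ∎

### A.2 Ridge regression on the true contexts

**Lemma 2.** *If $\lambda\ge1$, then*
$$\sum_t\|z_t\|^2_{V_t^{-1}}\le2\rho^2,\qquad \sum_t\|V_t^{-1}z_t\|\le\min\Big\{\sqrt{\frac{2dT}\lambda},\frac T\lambda\Big\},\qquad \mathbb E\sum_t(\delta_t\cdot z_t)^2\le2\lambda+2\rho^2 .$$

*Proof.* Let $s_t=\|z_t\|^2_{V_t^{-1}}\le1$. The first claim follows from $s_t\le2\log(1+s_t)$ and $\sum_t\log(1+s_t)=\log\det(V_{T+1}/\lambda)\le\rho^2$.

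The Sherman–Morrison formula gives
$$\|V_t^{-1}z_t\|^2=(1+s_t)(\operatorname{tr}V_t^{-1}-\operatorname{tr}V_{t+1}^{-1}).$$
These squares sum to at most $2d/\lambda$. The Cauchy–Schwarz inequality and $\|V_t^{-1}z_t\|\le1/\lambda$ give the second claim.

For the third, we use the classical recursive least-squares identity. Let
$$Q_t(v)=\lambda\|v\|^2+\sum_{i<t}(R_i-v\cdot z_i)^2=\min Q_t+\|v-\bar w_t\|^2_{V_t}.$$
Minimizing $Q_t(v)+(R_t-v\cdot z_t)^2$ shows that $\min Q_{t+1}-\min Q_t=(\eta_t+\delta_t\cdot z_t)^2/(1+s_t)$. These increments sum to at most $Q_{T+1}(w)\le\lambda+\sum_t\eta_t^2$. The noise has conditional mean zero and conditional variance at most one, so
$$\mathbb E\sum_t\frac{(\delta_t\cdot z_t)^2}{1+s_t}\le\lambda+\mathbb E\sum_t\frac{s_t}{1+s_t}\le\lambda+\rho^2 .$$
Using $1+s_t\le2$ finishes the proof. ∎

### A.3 Regret of a single step

The next two lemmas adapt arguments of Foster et al. (2020) and Agrawal and Goyal (2013), respectively. We omit the time index.

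**Lemma 3 (Barrier agent).** *If $0\le U_k-\bar w\cdot x_k\le c_k$ for all $k$, and $\delta=w-\bar w$, then a maximizer $\pi$ of (3) satisfies*
$$\max_kw\cdot x_k-\sum_k\pi_k\,w\cdot x_k\le\frac{\kappa+1}\gamma+\sum_k\pi_k\Big(\frac\gamma2(\delta\cdot x_k)^2+c_k\Big).$$

*Proof.* The claim is trivial if all features vanish. Otherwise, $M=\sum_k\pi_kx_kx_k^\top$ is invertible on their span, whose dimension is at most $\kappa$. The derivative of (3) toward the point mass at $k$ is nonpositive, so
$$U_k+\gamma^{-1}\|x_k\|^2_{M^{-1}}\le\sum_l\pi_lU_l+\kappa/\gamma .$$
Since $\delta\cdot x_k\le\gamma^{-1}\|x_k\|^2_{M^{-1}}+\frac\gamma4\|\delta\|_M^2$, it follows that
$$w\cdot x_k\le\sum_l\pi_lU_l+\frac\kappa\gamma+\frac\gamma4\|\delta\|_M^2 .$$
Finally, $\sum_l\pi_l(U_l-w\cdot x_l)\le\sum_l\pi_lc_l+\|\delta\|_M$, and $\|\delta\|_M\le\gamma^{-1}+\frac\gamma4\|\delta\|_M^2$. ∎

**Lemma 4 (Posterior sampling).** *Suppose that $\|\hat w-w\|_B\le\nu$, that $\tilde w\sim\mathcal N(\hat w,\nu^2B^{-1})$, and that $A$ maximizes $\tilde w\cdot x_k$. Then*
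$$\mathbb E\big[\max_kw\cdot x_k-w\cdot x_A\big]\le C\nu\sqrt{H+\log T}\;\mathbb E\|x_A\|_{B^{-1}}+1/T .$$

*Proof.* Let $k^*$ maximize $w\cdot x_k$, and write $\Delta_k=w\cdot(x_{k^*}-x_k)$ and $\sigma_k=\|x_k\|_{B^{-1}}$. For some $g=O(\nu\sqrt{H+\log T})$, the event
$$\mathcal G=\{|(\tilde w-w)\cdot x_k|\le g\sigma_k\text{ for all }k\}$$
has probability at least $1-1/(20T)$. This follows from a union bound if $H=\log K$, and from concentration of the Gaussian norm if $H=d$.

Call arm $k$ unsaturated if $\Delta_k\le g\sigma_k$, and let $\bar k$ minimize $\sigma_k$ among these arms. The event $\tilde w\cdot x_{k^*}\ge w\cdot x_{k^*}$ has probability at least $P(\mathcal N(0,1)\ge1)>0.15$. Together with $\mathcal G$, it implies that $A$ is unsaturated. Hence $\mathbb E\sigma_A\ge\sigma_{\bar k}/10$.

On $\mathcal G$, comparing $A$ with $\bar k$ gives $\Delta_A\le2g\sigma_{\bar k}+g\sigma_A$. Since $\Delta_A\le2$ always holds, $\mathbb E\Delta_A\le21g\,\mathbb E\sigma_A+1/T$. ∎

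### A.4 Hard environments for posterior sampling

Let $T\ge16$ and $n=\lfloor T/4\rfloor\ge T/5$. Each lemma assumes a condition on $\nu_t$ at $n$ steps, which we call *selected*. Unless stated otherwise, contexts are zero and features are exact.

**Lemma 5 (Large variance).** *Let $K\ge3$. If $\nu_t\ge\nu_0>0$ on $n$ steps, then some environment with exact features has*
$$\mathrm{Reg}\ge\frac n3\min\Big\{1,\frac{\nu_0\sqrt H}{60\sqrt{\lambda+T/d}}\Big\}.$$

*Proof.* Let $m=\min\{d-1,\lfloor\log_2(K-1)\rfloor\}$, so that $m\ge H/2$. Form $q=\lfloor(d-1)/m\rfloor$ disjoint blocks of $m$ coordinates among the first $d-1$. Then $qm\ge d/4$. Set
$$\tau=\frac{\nu_0}{\sqrt{\lambda+T/d}},\qquad \Delta=\min\{1,\tau\sqrt m/40\},\qquad w=e_d,$$
and let the rewards be noiseless.

The selected steps cycle through the blocks. At each one, a single arm has context $\Delta e_d$. The other arms run through all $2^m$ vectors $m^{-1/2}\sum_l\pm e_l$ supported on the current block, with repetitions if needed. These arms have reward zero.

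For a coordinate $l$ of the current block, $(B_t)_{ll}\le\lambda+n/(qm)\le\lambda+T/d$. Since $(B_t^{-1})_{ll}\ge1/(B_t)_{ll}$, the sampled coordinate has standard deviation at least $\tau$. Whatever its mean, its absolute value is below $\tau/10$ with probability at most $0.08$.

By Markov's inequality, with probability at least $0.84$, at least half of the block's coordinates have absolute value at least $\tau/10$. Some zero-reward arm then has sampled value at least $\tau\sqrt m/20>\Delta$.

The last coordinate of $\hat w_t$ lies in $[0,1]$, so the best arm has sampled value at most $\Delta$ with probability at least $1/2$. Each selected step therefore incurs regret $\Delta$ with probability at least $1/3$. ∎

The next construction resembles the example against LinUCB given by Lattimore et al. (2020).

**Lemma 6 (Small variance, frozen features).** *If $\nu_t\le\beta_1/(80\sqrt{\log T})$ on $n$ steps after step $2n$, then some environment with frozen features has $\mathrm{Reg}\ge n/8$.*

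*Proof.* Let $w=e_1/2+3e_2/4$, with noiseless rewards. In the first $n$ steps, every context is $e_1$. In the next $n$ steps, every true context is zero and every feature is $\pm\epsilon e_2$. The signs are immaterial and may be independent fair coins. At selected steps, one arm has context $e_2$ and the others have context $e_1$.

Until the arm $e_2$ is chosen, $B_t$ is diagonal and its first two entries are at least $\lambda+\epsilon^2n\ge\beta_1^2/5$. Moreover, $\hat w_t\cdot e_2=0$ and $\hat w_t\cdot e_1\ge n/(2(\lambda+n))\ge1/12$. A Gaussian tail bound shows that a selected step chooses $e_2$ with probability at most
$$\exp\big(-\beta_1^2/(2880\nu_t^2)\big)\le T^{-2}.$$
With probability at least $1/2$, this never happens and the regret is $n/4$. ∎

**Lemma 7 (Small variance, trained features).** *Let $p\ge1$. If $\nu_t\le\beta_2/(80\sqrt{\log T})$ on $n$ steps after step $2n$, then there are an environment and a family of at most $2^p$ $\epsilon$-accurate feature maps $x^u$ with the following property. If, at least once every $n$ steps, the encoder selects a map by minimizing*
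$$\sum_{i<t}(R_i-v\cdot x_i^u)^2+\lambda_0\|v\|^2$$
*over $(u,v)$, for any $\lambda_0\ge0$, and keeps that map in between, then $\mathrm{Reg}\ge n/192$.*

*Proof.* Only the first coordinate is used, so we treat vectors as scalars. Let $w=1$, with rewards in $\{-1,1\}$. At step $1$, every context is $1/2$. At selected steps, one arm has context $1/2$ and the others have context zero.

Let $r=\min\{p,n\}$ and $\ell=\lfloor n/r\rfloor$. Choose $r$ disjoint intervals of length $\ell$ among steps $2,\dots,n+1$. For $u\in\{-1,1\}^r$, the map $x^u$ reports $\epsilon u_j$ on interval $j$ and is exact elsewhere.

Let $S_j$ be the sum of the rewards on interval $j$, and let $S=\sum_j|S_j|$. These rewards are fair signs, so $\mathbb ES_j^2=\ell$ and $\mathbb ES_j^4\le3\ell^2$. Hölder's inequality gives $\mathbb ES\ge r\sqrt{\ell/3}$, and also $\mathbb ES^2\le r^2\ell$. By the Paley–Zygmund inequality, with probability at least $1/12$,
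$$S\ge\tfrac12r\sqrt{\ell/3}\ge\sqrt{\bar pT}/25 .$$
Independently, $R_1=-1$ with probability $1/4$. Condition on both events.

Consider any training after step $n+1$ and before the best arm is chosen at a selected step. The sum of squared features is $G=1/4+\epsilon^2r\ell$ for every $u$. The feature–reward sum is $b_u=-1/2+\epsilon\sum_ju_jS_j$. The minimum of the loss over $v$ is $t-1-b_u^2/(\lambda_0+G)$. Every minimizer therefore maximizes $|b_u|$, which forces $b_u=-1/2-\epsilon S$.

Such a training occurs before the first selected step. Until the best arm is chosen, every selected step thus has $b_t\le-\epsilon\sqrt{\bar pT}/25$ and $B_t\le2\beta_1^2$. Choosing the best arm requires $\tilde w_t\ge0$, which has probability at most
$$\exp\Big(-\frac{b_t^2}{2\nu_t^2B_t}\Big)\le\exp\Big(-\frac{\beta_2^2}{2500\nu_t^2}\Big)\le T^{-2}.$$
With conditional probability at least $1/2$, this never happens and the regret is $n/2$. The expected regret is therefore at least $\frac1{12}\cdot\frac14\cdot\frac12\cdot\frac n2=n/192$. ∎
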